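# The Vertex Failure Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a graph with non-negative edge costs. Suppose we are given a list of *scenarios*, each a set $X$ of vertices that may be lost together, with a requirement $l_X$ for each. We consider the *vertex failure connectivity problem* (VFC) of finding a minimum cost spanning multi-subgraph $H$ such that $H-X$ is $l_X$-edge connected for every scenario $X$.

Suppose that all scenarios have fewer than $p$ vertices, and that all requirements are at least $l$, where $l$ is at least a sufficiently large constant times $p^6\log^3 2p$. We give a randomized algorithm with expected approximation guarantee (and an upper bound on the integrality gap) of $1+O(p^3\log^{3/2}l/\sqrt l\,)$. This does not depend on the number of vertices, the number of scenarios or the costs. For arbitrary requirements we obtain $O(p^6\log^3 2p)$.

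Both results come from one rounding theorem. Any fractional network can be rounded, each edge up or down, at $1+\varepsilon$ times its cost, so that the following holds simultaneously for all vertex sets $X$: if the fractional edge connectivity left by the loss of $X$ exceeds a fixed polynomial in $|X|$ and $1/\varepsilon$, then a $1-\varepsilon$ fraction of it is retained. The main tool is a structure theorem for the small cuts that appear when vertices are deleted.

## 1 Introduction

Given a set of centres, a cost for each possible link, and a list of groups of centres that are liable to fail together, we look for a cheapest network that can lose any one of these groups and still withstand a prescribed number of link failures. Several links may be built between the same two centres. We call this the *vertex failure connectivity problem*.

Boyd and Cameron [3] studied a problem of this kind, motivated by communication and transport networks in which some centres are vital and the others, the secondary centres, are exposed to attack. Their *vital core connectivity problem* (VCC) asks for a $k$-edge connected network whose vital centres induce an $l$-edge connected subnetwork. For $l\ge2$ they obtain an approximation guarantee of $\frac83$ or $\frac{19}6$, depending on $l/k$. Only two graphs have to be protected in their model: the whole network and its core. If we also want the surviving secondary centres to stay well connected when a few of them are lost, there is a different graph to protect for every failure. A single link may belong to almost all of these graphs, so treating them one at a time is far too expensive.

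Formally, an instance of VFC consists of a graph $G=(V,E)$ on $n$ vertices, non-negative edge costs $c$, an explicitly listed family $\mathcal X$ of scenarios $X\subseteq V$ with $|V\setminus X|\ge 2$, and integers $l_X\ge1$. For $x\in\mathbb R^E_{\ge0}$, let $\lambda(x,X)$ be the minimum weight of a cut of $G-X$ under the weights $x$. The problem is to find an integer vector $z\ge0$ of minimum cost $cz$ with $\lambda(z,X)\ge l_X$ for all $X\in\mathcal X$. Dropping integrality gives its linear programming (LP) relaxation. We assume throughout that the instance is feasible.

Several special cases are familiar. For $\mathcal X=\{\emptyset\}$ we obtain the minimum cost $k$-edge connected spanning multi-subgraph problem (multi-$k$EC). For $\mathcal X=\{\emptyset,V\setminus V^*\}$ we obtain VCC with vital core $V^*$. When $\mathcal X$ consists of all sets of fewer than $k$ vertices and all requirements are 1, we obtain the minimum cost $k$-vertex connected spanning subgraph problem ($k$VC).

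It is known that multi-$k$EC becomes easier as $k$ grows, in the sense that its approximation guarantee tends to 1 independently of $n$ [9, 11]. In this paper we show that this remains true under any family of vertex failures of bounded size. For a sufficiently large absolute constant $C$, let

$$\Lambda(p,\varepsilon)=\left\lceil C\,p^6\varepsilon^{-2}\ln^3(2p/\varepsilon)\right\rceil .$$

Our main result (Theorem 15) is that for every rational $x\ge0$, every $c\ge0$ and every rational $0<\varepsilon\le\frac12$ there is a vector $z$, with $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ and $cz\le(1+\varepsilon)cx$, such that

$$\lambda(z,X)\ge(1-\varepsilon)\lambda(x,X)\quad\text{for every }X\text{ with }\lambda(x,X)\ge\Lambda(|X|+1,\varepsilon). \tag{1}$$

For any explicit list of such sets $X$, the rounding can be carried out in randomized polynomial time, with the cost bound holding in expectation.

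Now suppose that all scenarios have fewer than $p$ vertices and all requirements are at least $l$. If $l\ge\Lambda(p,\frac12)$, we obtain an expected approximation guarantee for VFC, and an upper bound on its integrality gap, of $1+O(p^3\log^{3/2}l/\sqrt l\,)$. Without any assumption on $l$ we obtain $O(p^6\log^32p)$. The gap can be arbitrarily close to $1+(p-1)/l$, so a polynomial dependence on $p$ is necessary in both statements. We do not claim that the exponent 6 is best possible. To the best of our knowledge, no guarantee tending to 1 independently of $n$ was known even when the scenarios are the single vertices.

The algorithm rounds every edge independently and then repairs the result using further linear programs. The work lies in showing that the repair is cheap. When the connectivity is much smaller than $\log n$, some cuts will typically be deficient after rounding, and an expensive edge may lie in a great many of them. We prove that every edge can be given a neighbourhood of bounded weight, so that every small cut of every $G-X$ breaks into a bounded number of simple pieces, each inside the neighbourhood of one of the cut's own edges. An edge then needs repair only if the rounding has behaved atypically in its own neighbourhood.

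The VFC is connected with several other lines of work, which we now describe.

**VFC and Multi-$k$-edge Connectivity**

Karlin, Klein, Oveis Gharan and Zhang [11] obtained a guarantee of $1+O(1/\sqrt k)$ for multi-$k$EC by sampling spanning trees and repairing deficient cuts. Hershkowitz, Klein and Zenklusen [9] showed that a fractional $k$-edge connected network can be rounded at no extra cost with an additive loss of 10 in connectivity, which gives $1+O(1/k)$. The constant was improved in [13, 14]. For $X=\emptyset$ these results are stronger than (1), but they concern the cuts of one graph.

**VFC and Random Sampling**

Karger's sampling theorem [10], with a union bound over $X$, gives the conclusion of (1) when $\lambda(x,X)$ is at least a constant times $(|X|+1)\varepsilon^{-2}\log n$. Our threshold has a worse dependence on $|X|$, and none on $n$. Edge sampling that preserves vertex connectivity is studied in [19], for connectivity large compared with $\log n$.

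Keeping an element whenever the sample is atypical near it is the idea behind the quasi-uniform sampling of Varadarajan [17] and Chan et al. [4] for geometric set cover. Our structure theorem makes that idea usable for cuts with vertex failures. It is built on the decompositions of Cygan et al. [6]. We also use a weighted variant of the bounds of Kleinberg [12] and of Feige and Mahdian [7] on the VC-dimension of small cuts.

**VFC and $k$-vertex Connectivity**

Constant factor approximation algorithms for $k$VC have recently been given in [18]. For that special case they are better than our bound. Our bound allows arbitrary families of scenarios and arbitrary requirements.

**VFC and Bulk-Robust Network Design**

Adjiashvili, Stiller and Zenklusen [2] introduced network design against an explicit list of $m$ sets of failing edges, and gave an $O(\log n+\log m)$ guarantee for keeping the network connected. For scenarios of at most $k$ edges, Adjiashvili [1] obtained $O(k^2)$ in planar graphs, and Chekuri and Jain [5] obtained $\tilde O(k^2\log^2n)$ in general graphs in time $n^{O(k)}$. Our concern is with failing vertices, and mainly with guarantees close to 1.

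The paper is organized as follows. In Section 2 we give the lower bound on the integrality gap and prove the structure theorem. Section 3.1 contains the probabilistic lemmas, Section 3.2 the rounding theorem and the approximation guarantees, and Section 3.3 some special cases. In Section 4 we extend the results to scenarios in which all the secondary centres are lost along with a few vital ones.

We end with some notation. Graphs may have parallel edges but no loops. For a vector $y$ and a set $F$ we write $y(F)=\sum_{e\in F}y_e$. The set of edges between disjoint vertex sets $S$ and $T$ is $E(S,T)$, and $\delta_H(U)$ is the set of edges of $H$ with exactly one end in $U$. The *traces* of a set family on a set $F$ are the intersections of its members with $F$. A node of a rooted tree counts as its own ancestor. All constants hidden by $O(\cdot)$ are absolute.

## 2 Complexity of VFC; and the Locality of Small Cuts

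Problem VFC is NP-hard, since it contains VCC [3]. The following example limits what can be proved relative to its LP relaxation.

**Proposition 1** *For all $p,l\ge1$ there are instances of VFC, with scenarios of fewer than $p$ vertices and all requirements equal to $l$, whose integrality gap is at least $1+(p-1)/l-o(1)$ as $n\to\infty$.*

**Proof:** Take the complete graph with unit costs, and let all sets of fewer than $p$ vertices be scenarios. The vector with all entries $l/(n-p)$ is feasible and costs $(1+o(1))nl/2$. In an integer solution every vertex has at least $p$ distinct neighbours, and keeps $l$ edges when $p-1$ of them are deleted. The cost is therefore at least $n(l+p-1)/2$. ■

For the rest of this section, fix an integer $p\ge1$ and a graph $G$ with positive rational edge weights $y$. Put
$$W=p+2,\qquad \eta=\frac1{64W}.$$
A *split* is a partition $(S,X,T)$ of $V$ such that
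$$S,T\neq\emptyset,\qquad |X|\le p,\qquad \lambda(y,X)\ge1,\qquad y(E(S,T))\le2 .$$
We call $S$ and $T$ its *sides* and $E(S,T)$ its *cut*. The objects constructed in this section are used only in the analysis of the algorithm.

### 2.1 A Tree Decomposition

A *separation* of a graph is a pair $(P,Q)$ of sets covering its vertices, with no edge between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|$.

**Theorem 2 (Cygan et al. [6], Theorem 1.2)** *For every integer $k\ge1$, every graph has a tree decomposition in which adjacent bags share at most $k$ vertices, and in which $\min(|P\cap\beta|,|Q\cap\beta|)\le k$ for every bag $\beta$ and every separation $(P,Q)$ of order at most $k$.*

Consider a rooted tree with bags $\beta(t)\subseteq V$, such that the nodes whose bags contain any given vertex form a non-empty subtree. We do not require the ends of an edge to share a bag. Let $\sigma(t)$ be the intersection of $\beta(t)$ with the bag of its parent (empty at the root). Let $\gamma(t)$ be the union of the bags in the subtree of $t$, and let
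$$\alpha(t)=\gamma(t)\setminus\sigma(t),\qquad D(t)=E(\alpha(t),V\setminus\gamma(t)).$$

**Lemma 3** *The tree and the bags can be chosen so that the following hold for every node $t$.*

(a) *$|\sigma(t)|+y(D(t))\le W$.*

(b) *Every split has a side, say $S$, such that $|(S\cup X)\cap\beta(t)|\le W$, and such that the edges that have an end in $S$ and lie in $D(b)$ for some child $b$ of $t$ have total weight at most $W$.*

**Proof:** Let $\hat G$ be obtained by subdividing each edge $e$ with a vertex, also called $e$. Let $g$ be a common denominator of the weights. Replace each $v\in V$ by a clique of size $g$ and each $e$ by a clique of size $gy_e$, and join the cliques of adjacent vertices of $\hat G$ completely. Apply Theorem 2 with $k=gW$, and root the tree.

Let $\hat\beta(t)$ consist of the vertices of $\hat G$ whose whole clique lies in the bag of $t$. Every clique of a graph lies in some bag, and a non-empty intersection of subtrees is a subtree. Hence $\hat\beta$ is a tree decomposition of $\hat G$. Put $\beta(t)=\hat\beta(t)\cap V$.

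If $e\in D(t)$, then one end of $e$ occurs only in the subtree of $t$ and the other only outside it. So $e$ lies in $\hat\beta(t)$ and in the bag of the parent of $t$. This gives (a).

A split gives a separation of $\hat G$ whose separator consists of $X$ and the cut edges. The other edges with an end in $S$ go with $S$, and the remaining edges go with $T$. After the replacement by cliques this separation has order at most $gW$. Since $D(b)\subseteq\hat\beta(t)$ for each child $b$, Theorem 2 gives (b). ■

Fix such a tree. For each split and each node $t$, fix a side as in (b) and call it the *minor side at $t$*.

The set $\alpha(t)$ consists of the vertices whose highest node lies in the subtree of $t$. Thus $\gamma(t)$ is the disjoint union of $\beta(t)$ and the sets $\alpha(b)$ for the children $b$ of $t$.

Let $I(t)$ be the set of edges with both ends in $\gamma(t)$ and at least one end in $\alpha(t)$. Every edge with an end in $\alpha(t)$ lies in $I(t)\cup D(t)$. The sets $I(t)$ grow towards the root, where $I(t)=E$, and they are disjoint for incomparable nodes. The sets $\alpha(t)$ are nested in the same way.

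Define $\kappa_t(v)=1$ for $v\in\sigma(t)$. For any other vertex, let $\kappa_t(v)$ be the weight of the edges of $D(t)$ at $v$. By Lemma 3(a),
$$\kappa_t(\gamma(t))\le W\qquad\text{and}\qquad\kappa_t(V\setminus\alpha(t))\le W. \tag{2}$$

A node $t$ is *clean* for a split if $X\cap\alpha(t)=\emptyset$ and the cut edges in $I(t)$ weigh less than $\eta$. The whole cut weighs at least 1. Hence the root is unclean, and $\alpha(t)$ is a proper subset of $V\setminus X$ when $t$ is clean. Ancestors of unclean nodes are unclean, and
$$\text{any set of pairwise incomparable unclean nodes has size at most }p+2/\eta\le129W. \tag{3}$$

### 2.2 Edge Sets of Bounded Weight

We now attach three kinds of edge sets to the nodes. Each collects cut edges from many different splits, and we show that each nevertheless has weight $2^{O(p)}$.

A subgraph $H$ is *quiet* for a split if it has no vertex in $X$ and its cut edges weigh less than $\eta$. Given $\kappa:V\to\mathbb R_{\ge0}$, a vertex $u$ of $H$ is *$\kappa$-tied in $H$* if
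$$y(\delta_H(U))+\kappa(U)\ge\tfrac14\qquad\text{whenever }u\in U\subseteq V(H).$$

**Lemma 4** *Let $H_1\subseteq\dots\subseteq H_m$ be subgraphs of $G$ with $\kappa(V(H_m))\le W$. Let $F$ be the set of edges $uv$ such that, for some $i$, both $u$ and $v$ are $\kappa$-tied in $H_i$ and $uv$ is cut by a split for which $H_i$ is quiet. Then $y(F)\le64W^2$.*

**Proof:** For each vertex $u$ that is tied in some $H_i$, let $i(u)$ be the first such index. By the max-flow min-cut theorem, there is a flow of value $\frac14$ from $u$ in $H_{i(u)}$, with capacities $y$, of which an amount $\mu_u(v)\le\kappa(v)$ is absorbed at each vertex $v$. Define the *overlap* of $u$ and $u'$ to be $\sum_v\min(\mu_u(v),\mu_{u'}(v))$.

Process these vertices in order of $i(u)$. If $u$ has overlap at least $2\eta$ with an existing *leader*, assign $u$ to one such leader. Otherwise make $u$ a leader, assigned to itself. There are fewer than $8W$ leaders, since any $8W$ of them would give
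$$W\ge\sum_v\max_u\mu_u(v)\ge\frac{8W}4-\binom{8W}2\,2\eta>W .$$

Suppose that $H_j$ is quiet for a split and $j\ge i(u)$. Then $u$ is on the same side as its leader $r$. Indeed, both flows lie in $H_j$. If $u\in S$ and $r\in T$, then the cut edges of $H_j$ weigh at least $\max(\mu_u(T),\mu_r(S))$. This is at least half the overlap, and hence at least $\eta$.

Now group the edges of $F$ by the pair of leaders of their ends. In each group take an edge, an index $j$ and a split as in the definition of $F$, with $j$ as large as possible. This split separates the two leaders, so it cuts every edge of the group. Each of the at most $32W^2$ groups therefore weighs at most 2. ■

Let $\mathrm{Down}(t)$ be the set of edges of $I(t)$ that are cut by some split for which $t$ is clean, and let
$$\mathrm{Near}(t)=\mathrm{Down}(t)\cup D(t).$$

For a proper ancestor $a$ of $t$ and $Z\subseteq\sigma(t)$, let $G(a,t,Z)$ be the graph on $\gamma(a)\setminus(\alpha(t)\cup Z)$ formed by the edges of $I(a)$ with both ends in this set. Let $\mathrm{Up}(t)$ be the set of edges $uv$ such that, for some $a$ and $Z$, both $u$ and $v$ are $\kappa_t$-tied in $G(a,t,Z)$ and $uv$ is cut by a split for which $G(a,t,Z)$ is quiet.

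**Corollary 5** *Each of $\mathrm{Up}(t)$ and $\mathrm{Down}(t)$ has weight at most $2^W\cdot64W^2$.*

**Proof:** There are at most $2^W$ sets $Z\subseteq\sigma(t)$. For fixed $Z$ the graphs $G(a,t,Z)$ form a chain, so the bound for $\mathrm{Up}(t)$ follows from (2) and Lemma 4.

For $\mathrm{Down}(t)$, let $H=(\gamma(t),I(t))-Z$. Suppose that $t$ is clean for a split with $X\cap\sigma(t)=Z$. Then $H$ is quiet for this split. Moreover, every vertex of $H$ is $\kappa_t$-tied. To see this, let $U\subseteq V(H)$ be non-empty. If $U$ meets $\sigma(t)$, then $\kappa_t(U)\ge1$. Otherwise $U\subseteq\alpha(t)$, and $y(\delta_H(U))+\kappa_t(U)\ge y(\delta_{G-X}(U))\ge1$. Now apply Lemma 4 with $m=1$, for each $Z$. ■

The third kind of set deals with nodes that have large bags or many children. For $w\in\beta(t)$, the *star* $\mathrm{St}(t,w)$ consists of $w$ and of all vertices $u\in\alpha(b)$, for children $b$ of $t$ with $w\in\sigma(b)$, such that every cut separating $u$ from $w$ in $G[\alpha(b)\cup\{w\}]$ weighs at least $\eta$. Each vertex lies in at most $W$ stars at $t$.

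Call $u\in\alpha(b)$ *free in $b$* if
$$y(E(U,\alpha(b)\setminus U))+\kappa_b(U)\ge\tfrac12\qquad\text{whenever }u\in U\subseteq\alpha(b).$$
Stars and free vertices do not depend on any split.

Given a split with minor side $S$ at $t$, call a child $b$ of $t$ *exceptional* if it is unclean or if $\kappa_b(S\cap\alpha(b))\ge\frac14$. An edge lies in $D(b)$ for at most two children $b$. By (3) and Lemma 3(b), there are at most $129W+8W=137W$ exceptional children.

**Lemma 6** *Let $b$ be a child of $t$ that is clean for a split, and let $u\in\alpha(b)$.*

(a) *If $u\in\mathrm{St}(t,w)$ and $w\notin X$, then $u$ and $w$ are on the same side.*

(b) *If $u$ is not free in $b$, then $u\in\mathrm{St}(t,w)$ for some $w\in\sigma(b)\setminus X$.*

(c) *If $b$ is not exceptional and $u$ is on the minor side $S$ at $t$, then $u$ is not free in $b$.*

**Proof:** Part (a) holds because $G[\alpha(b)\cup\{w\}]$ is quiet.

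For (b), let $U_0$ be a set showing that $u$ is not free. Suppose that for each $w\in\sigma(b)\setminus X$ there is a set $U_w$, with $u\in U_w\subseteq\alpha(b)$, whose cut in $G[\alpha(b)\cup\{w\}]$ weighs less than $\eta$. The intersection of $U_0$ and all the $U_w$ is a non-empty proper subset of $V\setminus X$. Its cut in $G-X$ weighs less than $\frac12+W\eta<1$, a contradiction.

For (c), take $U=S\cap\alpha(b)$, for which the left side of the defining inequality is less than $\eta+\frac14$. ■

For $w\in\beta(t)$, let $\mathrm{Loc}(t,w)$ be the set of edges $uv\in I(t)$ with $u\in\mathrm{St}(t,w)$ for which some split, called a *witness*, has the following properties:

- $u$ and $w$ are on the minor side at $t$, and $v$ is on the other side;
- neither $u$ nor $v$ lies in $\alpha(b)$ for an unclean child $b$ of $t$.

**Lemma 7** *The weight of $\mathrm{Loc}(t,w)$ is at most $2^{O(p)}$.*

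**Proof:** For a split $\pi$, let $F(\pi)$ be the union of its cut and the sets $\mathrm{Near}(b)$ over its exceptional children $b$ of $t$. By Corollary 5, $y(F(\pi))\le2^{O(p)}$.

If an edge of $\mathrm{Loc}(t,w)$ has an end in $\alpha(b)$ for a child $b$, then its witness shows that it lies in $\mathrm{Near}(b)$. So, for any split $\pi$, an edge of $\mathrm{Loc}(t,w)\setminus F(\pi)$ has no end in $\alpha(b)$ for a child $b$ that is exceptional for $\pi$.

We may assume that $\mathrm{Loc}(t,w)\ne\emptyset$. Fix a split $\pi_0=(S_0,X_0,T_0)$ whose minor side $S_0$ at $t$ contains $w$. For each of the at most $W$ vertices $w'\in(S_0\cup X_0)\cap\beta(t)$, fix a split $\pi_{w'}$ with $w$ and $w'$ on opposite sides, if one exists. It suffices to prove that
$$\mathrm{Loc}(t,w)\subseteq F(\pi_0)\cup\bigcup_{w'}F(\pi_{w'}).$$

Let $uv\in\mathrm{Loc}(t,w)\setminus F(\pi_0)$ have witness $\pi$. By Lemma 6(a), $u\in S_0$. Since $\pi_0$ does not cut $uv$, we have $v\in S_0\cup X_0$.

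We claim that $v\in\mathrm{St}(t,w')$ for some $w'\in(S_0\cup X_0)\cap\beta(t)$ that is opposite to $w$ in $\pi$. If $v\in\beta(t)$, take $w'=v$. Otherwise $v\in\alpha(b)$ for a child $b$ that is clean for $\pi$ and not exceptional for $\pi_0$. Then $v\in S_0$, so $v$ is not free by Lemma 6(c). By Lemma 6(b) and (a) for $\pi$, we have $v\in\mathrm{St}(t,w')$ for some $w'$ on the side of $v$ in $\pi$. By Lemma 6(a) for $\pi_0$, we have $w'\in S_0\cup X_0$. This proves the claim.

Thus $\pi_{w'}$ exists. If $uv\notin F(\pi_{w'})$, then Lemma 6(a) places $u$ with $w$ and $v$ with $w'$ in $\pi_{w'}$. But then $\pi_{w'}$ cuts $uv$, a contradiction. ■

### 2.3 The Locality Theorem

We first bound the number of ways in which cuts of splits can meet a given set of edges. The following theorem is used.

**Theorem 8 (Garg, Vazirani and Yannakakis [8])** *Consider a graph with pairwise non-adjacent terminals and with non-negative capacities on the other vertices. Let $\nu$ be the maximum value of a fractional packing of paths joining distinct terminals. Then some set of non-terminals of capacity at most $2\nu$ meets all such paths.*

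**Lemma 9** *The cuts of splits have at most $(2m)^{O(p)}$ traces on any set of $m\ge1$ edges.*

**Proof:** Let $Q\subseteq V$ be such that every subset of $Q$ equals $S\cap Q$ for some split. We show that $|Q|=O(p)$. This suffices. By the Sauer–Shelah lemma [15], the sets $S$ then have $(2m)^{O(p)}$ traces on the ends of the $m$ edges, and the sets $X$ have at most $(2m+1)^p$.

In the subdivided graph $\hat G$, give each $v\in V$ capacity 1 and each $e$ capacity $y_e$. Attach a pendant terminal to each vertex of $Q$, and take a maximum packing, of value $\nu$. A random bipartition of $Q$ separates the ends of half of the packing in expectation, so some set $S\cap Q$ separates at least half. Every path separated in this way meets $X$ or the cut. Hence $\nu\le2W$.

By Theorem 8 there are $Z\subseteq V$ and $F\subseteq E$, with $|Z|+y(F)\le4W$, such that the vertices $v\in Q\setminus Z$ lie in distinct components $K_v$ of $G-Z-F$.

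Take two splits $(S,X,T)$ and $(S',X',T')$ that agree on $Z$, with cuts $A$ and $A'$. Call $v\in Q\setminus Z$ *affected* if $K_v$ meets $X\cup X'$, or if the edges of $F\cup A\cup A'$ with an end in $K_v$ weigh at least 1. At most $2p+2(4W+4)\le12W$ vertices are affected.

Suppose that an unaffected $v$ lies in $S\setminus S'$. Then $U=K_v\cap S\cap T'$ contains $v$. Every edge of $G-X$ leaving $U$ lies in $F\cup A\cup A'$, so this cut weighs less than 1, which is impossible. The same applies to $S'\setminus S$. Thus $S\cap Q$ and $S'\cap Q$ differ in at most $12W$ vertices. Therefore
$$2^{|Q|}\le3^{4W}\sum_{i\le12W}\binom{|Q|}i,$$
which gives $|Q|=O(W)$. ■

**Theorem 10 (Locality of Small Cuts)** *To every edge $e$ one can assign a set $N(e)\subseteq E$ and a family $\mathcal P(e)$ of subsets of $N(e)$ so that the following hold.*

(a) *$y(N(e))\le2^{O(p)}$.*

(b) *$\mathcal P(e)$ has at most $(2pm)^{O(p)}$ traces on any set of $m\ge1$ edges.*

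(c) *Let $A$ be the cut of a split and let $B\subseteq A$. Then $B$ is contained in the union of $O(p^4)$ pairwise disjoint subsets of $A$, each of which belongs to $\mathcal P(e)$ for some $e\in B$.*

**Proof:** Let $q(e)$ be the lowest node $t$ with $e\in I(t)\setminus\mathrm{Down}(t)$. It exists because the root is never clean. With $t=q(e)$, let the list $\mathcal L(e)$ consist of:

- $\mathrm{Up}(t)\cup D(t)$;
- $\mathrm{Near}(b)$, for each child $b$ of $t$ such that $\alpha(b)$ contains an end of $e$;
- $\mathrm{Loc}(t,w)$, for each $w\in\beta(t)$ such that $\mathrm{St}(t,w)$ contains an end of $e$.

Let $N(e)$ be the union of these at most $2W+3$ sets. Corollary 5 and Lemma 7 give (a).

The following edge sets are *basic* for $e$:

- for any node $t'$, the set $I(t')$, the set $\{f:q(f)=t'\}$, and the set of edges with an end in $\alpha(t')$;
- for any $w\in\beta(q(e))$, the set of edges with an end in $\mathrm{St}(q(e),w)$.

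Let $\mathcal P(e)$ consist of all sets $A\cap L\cap\Phi$, where $A$ is the cut of a split, $L\in\mathcal L(e)$, and $\Phi$ is an intersection of at most $300W$ basic sets or complements of basic sets.

The sets $I(t')$ form a laminar family, as do the sets $\alpha(t')$. The sets $\{f:q(f)=t'\}$ are disjoint, and each vertex lies in at most $W$ stars at $q(e)$. So the basic sets have $O(Wm)$ traces on $m$ edges. With Lemma 9, this gives (b).

To prove (c), fix the split and the set $B$. A *piece* is a member of $\mathcal P(e)$ for some $e\in B$. To *cover* a set $A'\subseteq A$ means to find disjoint pieces, contained in $A'$, whose union contains $A'\cap B$.

For $f\in A$, let $s(f)$ be the lowest unclean node $t$ with $f\in I(t)$. At any lower node $t$ with $f\in I(t)$ we have $f\in\mathrm{Down}(t)$. Hence $q(f)$ is an ancestor of $s(f)$. For an unclean node $t$, put
$$A_t=\{f\in A:s(f)=t\}=(A\cap I(t))\setminus\bigcup\{I(b):b\text{ an unclean child of }t\}.$$

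*Claim 1. Let $A'=A\cap\Phi\subseteq I(t)$, where $\Phi$ is as above and uses no stars. If $q(f)$ is a proper ancestor of $t$ for all $f\in A'\cap B$, then $A'$ can be covered with at most one piece.*

If $A'\cap B\neq\emptyset$, choose $e\in A'\cap B$ with $q(e)$ lowest. Let $b$ be the child of $q(e)$ that is an ancestor of $t$. Every $f\in A'\cap B$ lies in $I(b)$, and $b$ is strictly below $q(f)$, so $f\in\mathrm{Down}(b)$. Since $e\in I(b)$, we have $\mathrm{Near}(b)\in\mathcal L(e)$. The piece $A'\cap\mathrm{Near}(b)$ is as required.

*Claim 2. Each $A_t$ can be covered with $O(W)$ pieces.*

The edges of $A_t$ with $q(f)\ne t$ are covered by Claim 1. For the others, let $S$ be the minor side at $t$. List the sets $\alpha(b)$ for the exceptional children $b$, followed by the stars $\mathrm{St}(t,w)$ for $w\in S\cap\beta(t)$. By Lemma 6, these at most $138W$ sets contain all of $S\cap\gamma(t)$. Classify each $f\in A_t$ with $q(f)=t$ by the first listed set that contains an end of $f$.

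The class of $\alpha(b)$ is contained in $\mathrm{Near}(b)$. Indeed, an edge of this class is either in $D(b)$ or in $I(b)$, and in the second case $b$ is clean because $s(f)=t$. The class of $\mathrm{St}(t,w)$ is contained in $\mathrm{Loc}(t,w)$, by Lemma 6(a), with the present split as witness.

Each class is obtained from $A$ by intersecting with at most $267W+2\le300W$ sets that are basic, or complements of basic sets, for each of its edges. Thus every class that meets $B$ is a piece. This proves Claim 2.

We now mark some of the unclean nodes. First mark those that do not have exactly one unclean child. By (3) there are $O(W)$ of them. Next, for each $v\in X$, mark every unclean node whose bag contains $v$ but none of whose unclean children has $v$ in its bag. For fixed $v$ these nodes are pairwise incomparable, so this adds $O(W^2)$ marks.

The unmarked unclean nodes form $O(W^2)$ vertical paths. Walk up each path, and mark the current node whenever the sum of the weights $y(A_t)$ since the last mark reaches $\eta$. This adds at most $2/\eta$ marks. By Claim 2, the sets $A_t$ of all marked nodes can be covered with $O(W^3)$ pieces.

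There remain $O(W^2)$ vertical paths of unmarked unclean nodes. Let $t_1,\dots,t_m=a$ be one of them, from bottom to top, and let $t_0$ be the unclean child of $t_1$. Write
$$A[i,j]=A_{t_i}\cup\dots\cup A_{t_j}=(A\cap I(t_j))\setminus I(t_{i-1}).$$
By the marking, $y(A[1,m])<\eta$, and $X\cap\beta(t_i)\subseteq\sigma(t_{i-1})$ for $1\le i\le m$. It remains to cover $A[1,m]$ with $O(W^2)$ pieces.

*Claim 3. For $1\le j<m$, the graph $H_j=G(a,t_j,X\cap\sigma(t_j))$ is quiet.*

Its cut edges lie in $A[j+1,m]$, so they weigh less than $\eta$. Let $v\in X\cap\gamma(a)$ with $v\notin\alpha(t_j)$. We must show that $v\in\sigma(t_j)$. Let $t$ be the highest node in the subtree of $a$ whose bag contains $v$. Either $t=a$ or $v\in\alpha(t)$, so $t$ is unclean. If $t$ is in the subtree of $t_j$, then $v\in\gamma(t_j)\setminus\alpha(t_j)=\sigma(t_j)$. Otherwise $t=t_h$ for some $h>j$, and $v$ lies successively in $\sigma(t_{h-1}),\dots,\sigma(t_j)$. This proves Claim 3.

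We cover $A[1,m]$ in rounds. A round starts with $A[1,i-1]$ already covered, initially with $i=1$.

1. Let $j$ be the least index such that some $e\in B\cap A[i,m]$ has $q(e)=t_j$. If there is none, cover $A[i,m]$ by Claim 1 and stop. Otherwise cover $A[i,j-1]$ by Claim 1 and $A_{t_j}$ by Claim 2.
2. Let $h>j$ be the least index with $A_{t_h}\not\subseteq\mathrm{Up}(t_j)\cup D(t_j)$, or $h=m+1$ if there is none. Then $A[j+1,h-1]$ is a piece, belonging to $\mathcal P(e)$.
3. If $h=m+1$, stop. Otherwise cover $A_{t_h}$ by Claim 2, and start a new round with $i=h+1$.

Each round uses $O(W)$ pieces. We finish by showing that the number $R$ of rounds that do not stop is at most $2W$.

For $U\subseteq\gamma(a)\setminus X$, let $d(U)$ be the weight of the edges of $I(a)$ that leave $U$ in $G-X$. In the $r$-th such round, take $f\in A_{t_h}\setminus(\mathrm{Up}(t_j)\cup D(t_j))$. As $f\notin I(t_j)\cup D(t_j)$, it has no end in $\alpha(t_j)$, so both its ends are in $H_j$. By Claim 3, one end $u_r$ is not $\kappa_{t_j}$-tied in $H_j$. Thus there is a set $U_r\subseteq V(H_j)$ containing $u_r$ with
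$$y(\delta_{H_j}(U_r))+\kappa_{t_j}(U_r)<\tfrac14 .$$
This set avoids $\sigma(t_j)$, and hence all of $\gamma(t_j)$. Its edges to $\alpha(t_j)$ therefore lie in $D(t_j)$ and are counted by $\kappa_{t_j}$, so $d(U_r)<\frac14$. It also avoids the ends of $e$, so $U_r\ne V\setminus X$.

Since $u_r\in\gamma(t_h)$, no later set $U_{r'}$ contains $u_r$. Hence the sets $U'_r=U_r\setminus\bigcup_{r'>r}U_{r'}$ are disjoint, non-empty, proper subsets of $V\setminus X$. An edge leaves at most two of them, and if it leaves one, then it leaves some $U_r$. So $\sum_rd(U'_r)\le R/2$.

On the other hand, $d(U'_r)+\kappa_a(U'_r)\ge1$. This is immediate if $U'_r$ meets $\sigma(a)$. Otherwise every edge leaving $U'_r$ lies in $I(a)\cup D(a)$, and we use $\lambda(y,X)\ge1$. Summing over $r$ and using (2), we get $R\le R/2+W$. This proves (c). ■

## 3 The Vertex Failure Connectivity Problem

In this section we prove the rounding theorem and apply it to the LP relaxation of VFC:

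$$\begin{aligned}\text{minimize}\quad&cx\\ \text{subject to}\quad&x(\delta_{G-X}(S))\ge l_X&&\text{for all }X\in\mathcal X,\ \emptyset\ne S\subsetneq V\setminus X,\\ &x_e\ge0&&\text{for all }e\in E.\end{aligned}\tag{4}$$

Its constraints can be separated with one minimum cut computation per scenario, so LP(4) can be solved in polynomial time.

### 3.1 Preliminary Results

We begin with a standard uniform deviation bound, proved by the symmetrization argument of Vapnik and Chervonenkis [16].

**Lemma 11** *Let $\xi_e$, $e\in N$, be independent random variables with values in $\{0\}\cup[\frac12,1]$ and means $\mu_e$, where $\mu(N)\le M$ and $M\ge1$. Let $0<\tau,\theta\le\frac12$. Let $\mathcal P$ be a family of subsets of $N$ with at most $\Pi\ge1$ traces on any set of at most $16M/\theta$ elements, and put $r=\ln(4\Pi/\theta)$. With probability at least $1-\theta$,*
$$\xi(P)\ge(1-2\tau)\mu(P)-(r+1)/\tau\qquad\text{for all }P\in\mathcal P. \tag{5}$$

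**Proof:** Let $\xi'$ be an independent copy of $\xi$. For fixed $P$, the variance of $\xi'(P)$ is at most $\mu(P)$. By Chebyshev's inequality, with probability at least $\frac12$,
$$\xi'(P)\ge\mu(P)-\sqrt{2\mu(P)}\ge(1-\tau)\mu(P)-\frac1{2\tau}.$$
So the probability that (5) fails is at most twice the probability that
$$(1-\tau)\xi'(P)-\xi(P)\ge r/\tau\qquad\text{for some }P\in\mathcal P. \tag{6}$$

Condition on the unordered pairs $\{\xi_e,\xi'_e\}$. If the pair of $e$ is $\{a,b\}$, then
$$\mathbb E\,e^{\tau((1-\tau)\xi'_e-\xi_e)}=e^{-\tau^2(a+b)/2}\cosh\big(\tau(1-\tfrac\tau2)(a-b)\big)\le1,$$
because $\cosh s\le e^{s^2/2}$ and $(a-b)^2\le a+b$. Thus each $P$ satisfies the inequality in (6) with probability at most $e^{-r}$.

Only the trace of $P$ on the support of $\xi+\xi'$ matters. This support has expected size at most $4M$, so it exceeds $16M/\theta$ with probability at most $\theta/4$. Hence (6) has probability at most $\theta/4+\Pi e^{-r}=\theta/2$. ■

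The next lemma replaces at most half of each edge weight by a random amount. The other half guarantees that only cuts of nearly minimum weight need attention.

**Lemma 12** *There is an absolute constant $C_1$ with the following property. Let $p\ge1$ be an integer, let $y\in\mathbb Q^E_{\ge0}$ and $0\le w\le y/2$, let $l,K\ge1$ be rational, and let $0<\tau,\theta\le\frac12$. Let $\xi_e$ be independent random variables with values in $\{0\}\cup[\frac12,1]$ and means $Kw_e$. Then there is a set $R\subseteq E$, determined by $\xi$ and with $\Pr[e\in R]\le\theta$ for all $e$, such that the vector*
$$y'_e=\begin{cases}y_e-w_e+\xi_e/K&\text{if }e\notin R,\\ \max(y_e,\ y_e-w_e+\xi_e/K)&\text{if }e\in R\end{cases}$$
*always satisfies*
$$\lambda(y',X)\ge l-2\tau l-\frac{C_1p^6\ln(Kl/\theta)}{\tau K}$$
*for every $X$ with $|X|\le p$ and $\lambda(y,X)\ge l$.*

**Proof:** Discard the edges of weight zero and apply Theorem 10 to the weights $y/l$. For each $e$, apply Lemma 11 to $N(e)$ and $\mathcal P(e)$, with $M=2^{O(p)}Kl$. By Theorem 10(b) we can take $r=O(p^2\ln(Kl/\theta))$. Let $R$ be the set of edges $e$ for which (5) fails.

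Let $X$ be as stated and let $A$ be a cut of $G-X$. If $y(A)>2l$, then $y'(A)\ge y(A)/2>l$. Otherwise $A$ is the cut of a split. Apply Theorem 10(c) with $B=A\setminus R$, and let $P$ be the union of the resulting disjoint pieces. Each piece satisfies (5), so
$$\xi(P)/K\ge(1-2\tau)w(P)-O(p^4)(r+1)/(\tau K).$$
The edges of $A\setminus P$ lie in $R$, so their weights do not decrease. Hence $y'(A)\ge y(A)-w(P)+\xi(P)/K$. Since $y(A)\ge l$ and $w(P)\le l$, the result follows. ■

The *independent rounding* of $x$ is the random vector obtained by rounding each $x_e$ up with probability $x_e-\lfloor x_e\rfloor$, and down otherwise, independently. We now show that it has a very cheap fractional repair. From here on, $\varepsilon\in(0,\frac12]$ is rational.

**Lemma 13** *Let $z$ be the independent rounding of $x\in\mathbb Q^E_{\ge0}$, and let $l\ge\Lambda(p,\varepsilon)$ be an integer. There is a random vector $\rho$, jointly distributed with $z$, such that $0\le\rho\le\lceil x\rceil-z$, such that $\mathbb E\rho\le3l^{-4}x$, and such that always*
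$$\lambda(z+\rho,X)\ge(1-\varepsilon/2)l\qquad\text{for every }X\text{ with }|X|\le p\text{ and }\lambda(x,X)\ge l.$$

**Proof:** Put $\varphi=x-\lfloor x\rfloor$, $\theta=l^{-4}$ and $m=\lceil4\log_2l\rceil$. We generate $z$ in $m$ stages, independently for the different edges. Initially the edges with $\varphi_e>0$ are *open*.

At the start of stage $i$, an open edge has value $\lfloor x_e\rfloor+2w_e$, where $w_e=2^{-i}\varphi_e$. With probability $w_e/(1-w_e)$ it is raised to $\lceil x_e\rceil$ and closed. Otherwise its value becomes $\lfloor x_e\rfloor+w_e$. The change is $-w_e+\xi_e$, where $\xi_e\in\{0,1-w_e\}$ has mean $w_e$, and $1-w_e\ge\frac12$. After stage $m$, apply independent rounding to the edges that are still open. Every step preserves expectations, so the result is distributed as $z$.

Alongside this process we maintain a vector $y$, initially $x$, and a set of *live* edges, initially the open ones. For a live edge, $y_e$ equals its current value. In stage $i$, condition on the past and apply Lemma 12 to $y$ with
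$$K=1,\qquad\tau=\frac{\varepsilon}{8m},\qquad\text{and }l_{i-1}=l-\frac{(i-1)\varepsilon l}{2m}\text{ in place of }l.$$
Use the above $w_e$ and $\xi_e$ on the live edges, and zero on the others. Replace $y$ by $y'$. A live edge ceases to be live if it has been closed or has been put in $R$.

The loss in Lemma 12 is at most
$$\frac{\varepsilon l}{4m}+\frac{40C_1p^6m\ln l}{\varepsilon}\le\frac{\varepsilon l}{2m}.$$
Here we use $160C_1p^6m^2\ln l\le\varepsilon^2l$, which holds for $l\ge\Lambda(p,\varepsilon)$ when $C$ is large enough. By induction, $\lambda(y,X)\ge l_i$ after stage $i$ for all the stated $X$, and $l_m=(1-\varepsilon/2)l$.

Let $\rho_e=\max(y_e-z_e,0)$ for the final $y$. Then $y\le z+\rho\le\lceil x\rceil$. We have $\rho_e=0$ if $e$ was never open, or was closed in a stage that it entered live. If it stopped being live in stage $i$ without being closed, which has probability at most $\theta$, then $\rho_e\le2^{1-i}\varphi_e$. If it is still live at the end, then $\rho_e\le2^{-m}\varphi_e\le\theta\varphi_e$. Therefore $\mathbb E\rho_e\le3\theta x_e$. ■

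The repair is so cheap that we can afford to make it integral rather crudely. Let $z\le\bar z$ be non-negative integer vectors with $\bar z-z\in\{0,1\}^E$, let $\mathcal F$ be a family of vertex sets, and let $k$ be an integer. The *completion LP* of $z$ is
$$\min\{c\rho:\ 0\le\rho\le\bar z-z,\ \ \lambda(z+\rho,X)\ge k\text{ for all }X\in\mathcal F\}.$$
To *raise* an edge $e$ is to set $z_e=\bar z_e$.

**Algorithm C**

Input: Costs $c\ge0$ and $z,\bar z,\mathcal F,k$ as above, with $\lambda(\bar z,X)\ge k$ for all $X\in\mathcal F$.

C1. Repeat the following $\lceil\log_{4/3}(|E|+1)\rceil$ times. Find an optimal solution $\rho$ of the completion LP of the current $z$, and raise each edge $e$ independently with probability $\min(1,k^2\rho_e/2)$.

C2. Solve the completion LP once more, raise every edge with $\rho_e\ge1/(|E|+1)$, and return $z$.

**Lemma 14** *The vector returned by Algorithm C always satisfies $\lambda(z,X)\ge k$ for all $X\in\mathcal F$. If the sets in $\mathcal F$ have at most $p$ vertices and $k\ge\frac12\Lambda(p,\frac12)$, then the expected added cost is at most $3k^2$ times the initial value of the completion LP.*

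**Proof:** The edges not raised in step C2 carry total $\rho$-weight less than 1. So every relevant cut has $z$-weight greater than $k-1$, and hence at least $k$.

We claim that one iteration of C1 multiplies the value of the completion LP by at most $\frac34$ in expectation. Apply Lemma 12 with
$$y=z+\rho,\qquad l=k,\qquad K=k^2,\qquad\theta=\tfrac14,\qquad\tau=\frac1{40k}.$$
If $\rho_e<2/K$, let $w_e=\rho_e/2$ and let $\xi_e$ indicate that $e$ is raised. Otherwise let $w_e=\xi_e=0$; these edges are certainly raised. The loss is at most $\frac1{20}+40C_1p^6\ln(4k^3)/k\le\frac1{10}$, when $C$ is large enough.

Let $z'$ be the vector after the iteration. Define $\rho'_e=0$ if $e$ was raised. Otherwise let $\rho'_e=\rho_e$ for $e\in R$, and $\rho'_e=\rho_e/2$ for $e\notin R$. Since $K\ge3$, we have $y'\le z'+\rho'$ and $\frac{10}9\rho'\le\bar z-z'$. If a relevant cut $A$ has $z'(A)\le k-1$, then
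$$\rho'(A)\ge k-z'(A)-\tfrac1{10}\ge\tfrac9{10}\,(k-z'(A)).$$
So $\frac{10}9\rho'$ is feasible for the completion LP of $z'$. Its expected cost is at most $\frac{10}9\cdot\frac58\,c\rho\le\frac34c\rho$. This proves the claim.

Let $v$ be the initial value of the completion LP. An iteration adds expected cost at most $\frac12k^2c\rho$, so step C1 adds at most $2k^2v$ in expectation. Step C2 adds at most $(|E|+1)c\rho$, which has expectation at most $v$. ■

### 3.2 Vertex Failure Connectivity – Approximation Algorithm and Integrality Gap

We now combine one independent rounding with a separate repair for each level of connectivity.

**Algorithm R**

Input: A graph $G$, costs $c\ge0$, a vector $x\in\mathbb Q^E_{\ge0}$, a rational $\varepsilon\in(0,\frac12]$, and a list $\mathcal X$ of sets $X\subseteq V$ with $|V\setminus X|\ge2$ and $\lambda(x,X)\ge\Lambda(|X|+1,\varepsilon)$.

R1. Let $z^0$ be the independent rounding of $x$.

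R2. Partition $\mathcal X$ into the classes $\mathcal X_l=\{X\in\mathcal X:\lfloor\lambda(x,X)\rfloor=l\}$.

R3. For each non-empty class, run Algorithm C from $z^0$, with $\bar z=\lceil x\rceil$, $\mathcal F=\mathcal X_l$ and $k=\lfloor(1-\varepsilon/2)l\rfloor$. Call the result $z^l$.

R4. Return the coordinatewise maximum $z$ of $z^0$ and all the $z^l$.

**Theorem 15 (Rounding Against Vertex Failures)** *Algorithm R runs in randomized polynomial time. Its output always satisfies $z_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$ for all $e$ and*
$$\lambda(z,X)\ge(1-\varepsilon)\lambda(x,X)\qquad\text{for all }X\in\mathcal X,$$
*and $\mathbb E[cz]\le(1+\varepsilon)cx$. In particular, there is a single such rounding $z$, with $cz\le(1+\varepsilon)cx$, for which the displayed inequality holds for every $X\subseteq V$ with $|V\setminus X|\ge2$ and $\lambda(x,X)\ge\Lambda(|X|+1,\varepsilon)$.*

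**Proof:** There are at most $|\mathcal X|$ classes, and each requires $O(\log|E|)$ linear programs that can be separated by minimum cut computations. The input condition of Algorithm C holds because $\lambda(\lceil x\rceil,X)\ge l\ge k$. Clearly $\lfloor x\rfloor\le z\le\lceil x\rceil$.

Every non-empty class has $l\ge\Lambda(1,\varepsilon)\ge1+18/\varepsilon$, when $C$ is large enough. So for $X\in\mathcal X_l$, Lemma 14 gives
$$\lambda(z,X)\ge(1-\varepsilon/2)l-1\ge(1-\varepsilon)(l+1)\ge(1-\varepsilon)\lambda(x,X).$$

For the cost, fix a non-empty class and let $p=1+\max\{|X|:X\in\mathcal X_l\}$. Then $l\ge\Lambda(p,\varepsilon)$ and $l/2\le k\le l$. By Lemma 13, the completion LP of $z^0$ for this class has expected value at most $3l^{-4}cx$. By Lemma 14, $\mathbb E[c(z^l-z^0)]\le9l^{-2}cx$. Hence
$$\mathbb E[c(z-z^0)]\le\sum_{l\ge\Lambda(1,\varepsilon)}9l^{-2}\,cx\le\frac\varepsilon2\,cx. \tag{7}$$
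Since $\mathbb E[cz^0]=cx$, the cost bound follows. For the last statement, let $\mathcal X$ contain every set that qualifies. ■

**Theorem 16 (Approximation Guarantee and Upper Bound of Integrality Gap)** *There is a randomized polynomial-time algorithm for VFC that always returns a feasible solution, of expected cost at most $\omega$ times the optimal value of LP(4), for each of the following values of $\omega$. Here all scenarios have fewer than $p$ vertices, and $l$ is the smallest requirement.*

(a) *$\omega=1+4\varepsilon$, if $\varepsilon\in(0,\frac12]$ is rational and $l_X\ge\Lambda(|X|+1,\varepsilon)$ for all $X\in\mathcal X$.*

(b) *$\omega=1+O(p^3\log^{3/2}l/\sqrt l\,)$, if $l\ge\Lambda(p,\frac12)$.*

(c) *$\omega=O(p^6\log^32p)$, for arbitrary requirements.*

*In each case the integrality gap of LP(4) is at most $\omega$.*

**Proof:** Let $x^*$ be an optimal solution of LP(4). For (a), apply Algorithm R to $x^*/(1-\varepsilon)$. The output is feasible by Theorem 15, and $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$.

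For (b), let $\varepsilon_0=(Cp^6\ln^3l/l)^{1/2}$. If $\varepsilon_0\ge\frac14$, use (a) with $\varepsilon=\frac12$. Otherwise take a rational $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$. Then $2p/\varepsilon\le l$, so $\Lambda(p,\varepsilon)\le l$, and (a) applies.

For (c), apply Algorithm R to $\Lambda(p,\frac12)\,x^*$ with $\varepsilon=\frac12$. The output has $\lambda(z,X)\ge\frac12\Lambda(p,\frac12)\,l_X\ge l_X$, and its expected cost is at most $\frac32\Lambda(p,\frac12)\,cx^*$. ■

### 3.3 Special Cases

Fix $f\ge1$. Suppose that the whole surviving network must be $l$-edge connected after the loss of any set of at most $f$ secondary vertices. There are $n^{O(f)}$ scenarios, so Theorem 16(b) gives a polynomial-time algorithm whose guarantee is $1+O(f^3\log^{3/2}l/\sqrt l\,)$ once $l\ge\Lambda(f+1,\frac12)$. The requirement may also depend on the set of vertices lost, with $l$ denoting its smallest value.

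Since Theorem 15 only rounds each coordinate up or down, it also applies when multiple links are not allowed, at the price of a small loss in connectivity.

**Corollary 17** *Suppose that each edge may be used at most once, that LP(4) with the added constraints $x\le1$ is feasible, and that $l_X\ge2\Lambda(|X|+1,\varepsilon)$ for all $X\in\mathcal X$. In randomized polynomial time one can find a spanning subgraph $H$, of expected cost at most the value of this LP, such that $H-X$ has edge connectivity at least $(1-2\varepsilon)l_X$ for every $X\in\mathcal X$.*

**Proof:** Apply Algorithm R to $x^*/(1+\varepsilon)$, where $x^*$ is optimal, and use $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. ■

Finally, taking $x$ to be a constant vector gives a statement about graphs. For every rational $0<r<1$, every multigraph $G$ with non-negative edge costs has a spanning subgraph $H$, of at most $(1+\varepsilon)r$ times its cost, with the following property. Whenever $G-X$ has edge connectivity $k$ and $rk\ge\Lambda(|X|+1,\varepsilon)$, the graph $H-X$ has edge connectivity at least $(1-\varepsilon)rk$.

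## 4 Extension: Failures Inside a Vital Core

The scenario $V\setminus V^*$ of VCC may be arbitrarily large. It can nevertheless be included, together with further failures among the vital vertices. Fix $V^*\subseteq V$. Define $\|X\|=|X\cap V^*|$ if $X\supseteq V\setminus V^*$, and $\|X\|=|X|$ otherwise.

**Theorem 18** *For any given set $V^*$, Theorems 15 and 16 remain true when the size of each scenario $X$ is measured by $\|X\|$ instead of $|X|$, with Algorithm R modified as in the proof below.*

**Proof:** Carry out step R1 once. Apply steps R2 and R3 in $G$ to the scenarios that do not contain $V\setminus V^*$. For the other scenarios, apply them in $G[V^*]$ to the sets $X\cap V^*$. This is valid because $G-X=G[V^*]-(X\cap V^*)$, and because $z^0$ restricted to $G[V^*]$ is the independent rounding of the restriction of $x$. Return the coordinatewise maximum.

By (7), each of the two repairs adds expected cost at most $\frac\varepsilon2cx$. This gives Theorem 15, and Theorem 16 follows as before. ■

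For example, fix $f\ge0$ and let $k\ge l\ge\Lambda(f+1,\frac12)$. We may ask that, after the loss of any $f$ or fewer centres, vital or secondary, the remaining network be $k$-edge connected and the remaining vital centres induce an $l$-edge connected subgraph. Theorem 18 gives a guarantee of $1+O((f+1)^3\log^{3/2}l/\sqrt l\,)$ for this problem. The case $f=0$ is VCC.

## 5 Conclusion

We have shown that one rounding of a fractional network, of nearly the same cost, nearly preserves its edge connectivity after every vertex failure for which that connectivity exceeds a fixed polynomial in the size of the failure and the inverse of the accuracy. As a result, for scenarios of bounded size, VFC has a constant factor approximation algorithm, and both the guarantee and the integrality gap tend to 1 as the smallest requirement grows. None of these bounds depends on the size of the network or the number of scenarios.

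Two quantitative questions remain. The requirement needed for an integrality gap of $1+\varepsilon$ lies between $(p-1)/\varepsilon$ and $O(p^6\varepsilon^{-2}\log^3(2p/\varepsilon))$, and we do not know whether a bound linear in $p$ suffices. We also do not know whether, for fixed $p$, the loss in connectivity can be reduced to a constant, as it can when no vertices fail [9].
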